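# Deployment of sensors along reparametrized space-filling curves: well distributed Weyl sequences with nearly optimal discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skubalska-Rafajłowicz and Rafajłowicz proved that a measure preserving space-filling curve maps the Weyl sequence $\{i\theta\}$ to a well distributed sequence in $[0,1]^d$. We determine, up to logarithmic factors, the best rate that this construction can reach with $1/d$-Hölder curves, $d\ge2$. For every measure preserving curve of this class and every irrational $\theta$, the rate is attained by traversing the curve forth and back at an almost constant speed, chosen according to $\theta$. If $\theta$ has bounded partial quotients, as the golden ratio does, every block of $n$ consecutive points then has discrepancy $O(n^{-1}(\log n)^{d+2}(\log\log n)^2)$. Earlier bounds for sampling along such curves are of order $n^{-1/d}$. In general the change of speed can be neither omitted nor made independent of $\theta$.

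**Keywords:** sensor networks, well distributed sequences, space-filling curves, discrepancy, vector balancing

## 1 Introduction

A sensor network should cover its region evenly, and it should keep doing so when sensors are added or replaced. With this in mind, Skubalska-Rafajłowicz and Rafajłowicz [12], [13] placed sensors at $x_i=\Phi(\{i\theta\})$, where $\Phi$ is a measure preserving space-filling curve and $\theta$ is irrational. The main theorem of [13] says that these points are well distributed (WD). It gives no rate, although simulations in [13] suggest a discrepancy of order $(\log n)^d/n$.

The proved rates are much slower. He and Owen [4] obtained $O(n^{-1/d})$ for stratified and van der Corput points on the Hilbert curve, and Schretter et al. [10] extended the study to the golden ratio sequence. We know of no published bound of smaller order than $n^{-1/d}$ for Weyl points on a space-filling curve.

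We show that every measure preserving $1/d$-Hölder curve can be reparametrized, within the same class, so that its discrepancy for a given irrational $\theta$ is optimal up to logarithms. For $\theta$ with bounded partial quotients, and also for almost every $\theta$, the rate is a power of $\log n$ divided by $n$, uniformly over all blocks of indices. For the golden ratio the exponent of the logarithm is $d+2+o(1)$. We do not reach the exponent $d$, which is known for blocks of Halton and $(t,s)$-sequences [6]. The reparametrization comes from a randomized construction and is not given in closed form.

Our strategy is to start from a random change of variable and to remove its randomness scale by scale. It is borrowed from the work of Kozma and Olevskiĭ [5] on Fourier series. At each scale we use the subgaussian vector balancing theorem of [1], repeated halving as in [2], and a factorization through a Hilbert space in the spirit of [8]. For background on uniform distribution the reader may consult [7].

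## 2 Well distributed sequences and their discrepancy

### 2.1 Definitions

Let $d\ge2$ and $I_d=[0,1]^d$. We write $\{t\}$ for the fractional part of $t$, $\|t\|$ for its distance to $\mathbb Z$, and $e(t)=e^{2\pi \mathrm it}$. The discrepancy of $x_1,\dots,x_n\in I_d$ is

$$D(x_1,\dots,x_n)=\sup_B\left|\frac{\#\{i:x_i\in B\}}n-\operatorname{vol}(B)\right|,$$

where $B\subset I_d$ runs over axis-parallel boxes. Using only the sets $\{x:x\le y\}$, with the coordinatewise order, gives the star discrepancy $D^*$. Recall that $D^*\le D\le2^dD^*$.

For a continuous $\Psi:[0,1]\to I_d$, let $D_n(\Psi,\theta)$ be the discrepancy of the points $\Psi(\{i\theta\})$, $1\le i\le n$, and put

$$\Delta_n(\Psi,\theta)=\sup_{u\in\mathbb R}D\big(\Psi(\{u+\theta\}),\dots,\Psi(\{u+n\theta\})\big).$$

The shift $u=p\theta$ gives the block with indices $p+1,\dots,p+n$. For irrational $\theta$ these shifts already give the supremum, by density and the continuity of $D$. Thus $\Delta_n$ measures the rate in the WD property.

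### 2.2 Influence of the irrational number

With the convention $1/0=\infty$, define

$$A_n=A_n(\theta)=\max_{q\ge1}\frac1q\min\Big(n,\frac1{\|q\theta\|}\Big).\tag{1}$$

This sequence is nondecreasing, $1\le A_n\le n$, and the maximum is attained at some $q\le n$. It is bounded when $\theta$ has bounded partial quotients. We need the following version of a classical estimate.

**Lemma 1.** For $X\ge1$, with an absolute constant $C$,

$$\sum_{0<|m|\le X}\min\big(n,\|m\theta\|^{-1}\big)\le CX(A_n+\log 2X).$$

*Proof.* By Dirichlet's theorem there are coprime $p,q$ with $1\le q\le2X$ and $|q\theta-p|\le1/(2X)$. If $|m|\le X$ and $q\nmid m$, then $\|m\theta\|\ge\frac12\|mp/q\|$. Each run of $q$ consecutive integers therefore contributes $O(q\log2q)$ from such $m$, and there are $O(X/q)$ runs. The other terms number at most $2X/q$ and have $m=rq$. For them $\|m\theta\|=|r||q\theta-p|\ge\|q\theta\|$, so each is at most $qA_n$. ∎

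## 3 Space-filling curves and their reparametrizations

We consider continuous maps $\Phi$ of $[0,1]$ onto $I_d$ with the following properties, labelled as in [13].

**SFC 1)** The image of Lebesgue measure on $[0,1]$ under $\Phi$ is Lebesgue measure on $I_d$.

**SFC 2)** $|\Phi(s)-\Phi(s')|\le C_\Phi|s-s'|^{1/d}$ for some $C_\Phi\ge1$.

The Hilbert, Peano and Sierpiński curves are examples. No self-similarity is assumed.

Let $w\in C^1[0,1]$ satisfy $|w'|\le1/4$. For $t\in\mathbb R$, the map $s\mapsto2\|t-w(s)\|$ is a contraction of $[0,1]$ with constant $1/2$. Denote its fixed point by $h_w(t)$:

$$h_w(t)=2\|t-w(h_w(t))\|.\tag{2}$$

The function $h_w$ has period 1, and $h_0$ is the tent map.

**Lemma 2.** For two such functions $w,\tilde w$,

$$|h_w(t)-h_{\tilde w}(\tilde t)|\le4\big(\|t-\tilde t\|+\sup|w-\tilde w|\big).\tag{3}$$

For bounded Borel $F$ and $m\in\mathbb Z$,

$$\int_0^1F(h_w(t))e(-mt)\,dt=\int_0^1F(s)K_m(s)\,ds,\tag{4}$$

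where

$$K_m(s)=\sum_\pm\big(\tfrac12\pm w'(s)\big)\,e\big(-m(w(s)\pm\tfrac s2)\big).$$

In particular, $\Phi\circ h_w$ again satisfies SFC 1) and SFC 2).

*Proof.* By (2), the left side of (3) is at most half of itself plus $2\|t-\tilde t\|+2\sup|w-\tilde w|$. This proves (3).

The functions $\psi_\pm(s)=w(s)\pm s/2$ start from the same point. The first increases, the second decreases, and $\psi_+(1)-\psi_-(1)=1$. Their ranges thus form one period, and $h_w(\psi_\pm(s))=s$. The substitutions $t=\psi_\pm(s)$ give (4). The last assertion follows from $K_0=1$ and (3). ∎

So $\Phi\circ h_w$ runs through $\Phi$ once in each direction, with speeds $2/(1\pm2w')$.

From now on, $C$ denotes constants depending only on $d$, $C_\Phi$ and the parameter $\eta$ of Theorem 1. The next lemma contains the geometry needed for the balancing argument. Inner products are linear in the first argument.

**Lemma 3.** Let $\ell\ge1$ and $b_\ell^2=2^{-\ell}\ell^{d-1}$. There are a separable complex Hilbert space $H_\ell$, vectors $\alpha_y\in H_\ell$ for $y\in\mathbb R^d$, and linear maps $\beta_J:L^\infty(J)\to H_\ell$ for the closed intervals $J\subset[0,1]$ of length at most $2^{-\ell}$, such that

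$$\|\alpha_y\|_{H_\ell}\le Cb_\ell,\qquad\|\beta_JF\|_{H_\ell}\le Cb_\ell\|F\|_\infty,$$

and

$$\int_J\mathbf 1[\Phi(s)\le y]F(s)\,ds=\langle\beta_JF,\alpha_y\rangle\quad\text{whenever }\int_JF=0.\tag{5}$$

*Proof.* Put $\delta=C_\Phi2^{-\ell/d}$ and $Z=\{0,\dots,2^\ell-1\}^d$. By SFC 2), there is $z_J\in Z$ with $\Phi(J)\subset\delta(z_J+[0,2)^d)$. By SFC 1), the image of the measure $\mathbf 1_JF\,ds$ under $\Phi$ has a density $f$ on $\mathbb R^d$. This density is linear in $F$, and $|f|\le\|F\|_\infty$.

Suppose $\int_JF=0$. We may then subtract the constant $\mathbf 1[\delta z_J\le y]$ from the indicator in (5), and the integral becomes

$$-\delta^d\int_{[0,2)^d}\mathbf 1[z_J\in E(x,y)]\,f(\delta(z_J+x))\,dx,$$

where $E(x,y)=\{z\in Z:z\le y/\delta\}\setminus\{z\in Z:z+x\le y/\delta\}$.

Classify $z\in E(x,y)$ by the first index $i$ with $z_i+x_i>y_i/\delta$, and by the value of $z_i$, for which there are at most two possibilities. This splits $E(x,y)$ into at most $2d$ products of one singleton and $d-1$ initial segments.

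Let $\mathcal P$ be the family of products of dyadic blocks in $Z$ that have at least one singleton factor. An initial segment is a disjoint union of at most $\ell$ dyadic blocks. Hence $E(x,y)$ has a partition $\mathcal P(x,y)\subset\mathcal P$ with at most $2d\ell^{d-1}$ members; fix one for each possible set $E(x,y)$. Each point of $Z$ lies in at most $d(\ell+1)^{d-1}$ members of $\mathcal P$.

Take $H_\ell=L^2([0,2)^d\times\mathcal P)$ and

$$\alpha_y(x,P)=-\delta^{d/2}\mathbf 1[P\in\mathcal P(x,y)],\qquad\beta_JF(x,P)=\delta^{d/2}\mathbf 1[z_J\in P]\,f(\delta(z_J+x)).$$

Then (5) holds, and the two counts give the norm bounds. ∎

## 4 Proposed WD sequences

### 4.1 Algorithm and main result

**Algorithm 1**

Step 1) Given $\Phi$ and $\theta$, fix a function $w$ as in Theorem 1.

Step 2) For $i=1,2,\dots$, put $t_i=\{i\theta\}$ and find $s_i=h_w(t_i)$ by iterating the contraction in (2).

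Step 3) Place the $i$-th sensor at $x_i=\Phi(s_i)$.

By Lemma 2, this is the algorithm of [13], without its optional sorting step, for the curve $\Phi\circ h_w$. The function $w$ does not depend on $n$, so the sequence is extendable.

**Theorem 1.** Let $d\ge2$ and let $\theta$ be irrational.

(a) Let $\Phi$ satisfy SFC 1) and SFC 2), and let $0<\eta\le1/2$. There is $w\in C^1[0,1]$ with $|w|,|w'|\le\eta/2$ such that

$$n\Delta_n(\Phi\circ h_w,\theta)\le C\,A_n(\theta)\,(\log n)^{d+2}(\log\log n)^2\qquad\text{for all }n\ge3.\tag{6}$$

The constant $C$ depends only on $d$, $C_\Phi$ and $\eta$.

(b) For every curve $\Psi$ satisfying SFC 2) and every $n\ge1$,

$$\max_{n'\le n}n'D_{n'}(\Psi,\theta)\ge c\,A_n(\theta),$$

where $c>0$ depends only on $d$ and $C_\Psi$.

Thus, for each $\theta$, the smallest achievable order of the largest counting error up to time $n$ is $A_n(\theta)$, apart from logarithms.

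**Corollary 1.** Under the assumptions of Theorem 1(a), the following bounds hold for the discrepancy of the points $x_{p+1},\dots,x_{p+n}$ of Algorithm 1, uniformly in $p\ge0$ and for every $\epsilon>0$:

- $O(n^{-1}(\log n)^{d+2}(\log\log n)^2)$ if $\theta$ has bounded partial quotients, e.g., $\theta=(\sqrt5-1)/2$;
- $O(n^{-1}(\log n)^{d+3+\epsilon})$ for almost every $\theta$;
- $O(n^{-1/\tau}(\log n)^{d+2+\epsilon})$ if $\inf_qq^\tau\|q\theta\|>0$ for some $\tau\ge1$.

Indeed, (1) gives, respectively, $A_n=O(1)$, $A_n=O((\log n)^{1+\epsilon/2})$ (by the Borel–Cantelli lemma), and $A_n=O(n^{1-1/\tau})$.

### 4.2 Proof of Theorem 1

We use the following result of Bansal, Dadush, Garg and Lovett [1, Theorem 1.3 of the arXiv version]. For any finitely many vectors $g_i$ of norm at most 1 in a Euclidean space, there are random signs $\xi_i$ such that

$$\mathbb E\exp\Big\langle\sum_i\xi_ig_i,a\Big\rangle\le\exp(20|a|^2)\quad\text{for all }a.\tag{7}$$

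By projecting onto the span of the $g_i$, this holds in any real Hilbert space. We need a consequence, related to Theorem 1.6 of the same paper.

**Lemma 4.** Let $\nu$ be a probability measure on $[-1,1]$. Let $v_1,\dots,v_r$ be continuous maps from $[-1,1]$ to the unit ball of a real Hilbert space $H$, with $\int v_j\,d\nu=0$. There is a random vector $(\omega_1,\dots,\omega_r)\in[-1,1]^r$, taking finitely many values, such that

$$\mathbb E\exp\Big\langle\sum_jv_j(\omega_j),a\Big\rangle\le e^{28}\quad\text{whenever }\|a\|_H\le1.$$

*Proof.* Choose $K$ with $2^K\ge r$, and draw for each $j$ a list of $2^K$ points from $\nu$, all independently. Let $Y$ be the sum over $j$ of the averages of $v_j$ over the $j$-th list. Then $\mathbb E\|Y\|_H^2\le r2^{-K}\le1$, so we can fix lists with $\|Y\|_H\le1$.

Now halve the lists $K$ times. When they have length $2^k$, pair the entries within each list and keep one entry of each pair. This changes $Y$ by a signed sum of the vectors $2^{-k}(v_j(\omega)-v_j(\omega'))$, one for each pair, of norm at most $2^{1-k}$. Choose the signs by (7), conditionally on the previous halvings.

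At the end each list has one entry $\omega_j$, and $Y=\sum_jv_j(\omega_j)$. The required expectation is at most $\exp(1+20\sum_{k\ge1}4^{1-k})\le e^{28}$. ∎

*Proof of Theorem 1(a).*

**1. A family of functions $w$.** For $\ell\ge1$ put $\varepsilon_\ell=c_0\eta/(\ell\log^2(\ell+1))$, where $c_0$ is chosen so that $\pi\sum_\ell\varepsilon_\ell=\eta/2$. Let

$$J_{\ell,j}=[0,1]\cap\big[(j-\tfrac12)2^{-\ell},(j+\tfrac12)2^{-\ell}\big],\qquad0\le j\le2^\ell.$$

Given coefficients $\omega_{\ell,j}\in[-1,1]$, set

$$w(s)=\sum_{\ell\ge1}\varepsilon_\ell2^{-\ell}\cos^2(\pi2^\ell s)\sum_j\omega_{\ell,j}\mathbf 1_{J_{\ell,j}}(s).$$

We call $\ell$ the level. The squared cosine and its derivative vanish where two intervals of level $\ell$ meet. Hence $w\in C^1[0,1]$ and $|w|,|w'|\le\eta/2$. Two such functions with the same coefficients up to level $L$ differ by at most $2^{-L}$.

Let $\nu$ have density $\frac{15}{16}(1-\omega^2)^2$ on $[-1,1]$. For $\ell\ge0$, let $\mathsf E_\ell$ denote integration over all coefficients of levels greater than $\ell$, taken independent with law $\nu$. This is only an auxiliary averaging operator. The actual coefficients will have a different law.

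Put $M_\ell=2^{\ell+4}/\varepsilon_{\ell+2}$ and $\rho_{\ell,m}=(1+|m|/M_\ell)^{-2}$. We claim that, whatever the coefficients up to level $\ell$ are,

$$|\mathsf E_\ell K_m(s)|\le C\rho_{\ell,m}.\tag{8}$$

Fix $s$. Since $\max(\cos^2x,\cos^22x)\ge1/4$, one of the levels $r=\ell+1,\ell+2$ has $\cos^2(\pi2^rs)\ge1/4$. Freeze all coefficients except the coefficient $\omega$ of level $r$ whose interval contains $s$. Then

$$w(s)=w_0+a\omega,\qquad w'(s)=w_1+a'\omega,$$

with $a\ge1/M_\ell$ and $|w_1|,|a'|\le1$. The function $(\frac12\pm(w_1+a'\omega))(1-\omega^2)^2$ vanishes with its derivative at $\omega=\pm1$. Two integrations by parts give $|\int K_m(s)\,d\nu(\omega)|\le C(1+|m|a)^{-2}$, and (8) follows.

**2. Averaged counting errors.** For $y\in\mathbb R^d$, let $\lambda(y)$ be the volume of $\{x\in I_d:x\le y\}$, and put

$$Q_w(n,u,y)=\#\{1\le i\le n:\Phi(h_w(u+i\theta))\le y\},\qquad S_m=\sum_{i=1}^ne(m(u+i\theta)).$$

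Define

$$V_\ell(n,u,y)=\sum_{m\ne0}S_m\int_0^1\mathbf 1[\Phi(s)\le y]\,\mathsf E_\ell K_m(s)\,ds.\tag{9}$$

By (8), the series converges uniformly, so $V_\ell$ is continuous and 1-periodic in $u$. Comparing Fourier coefficients with the help of (4), we obtain

$$V_\ell(n,u,y)=\mathsf E_\ell Q_w(n,u,y)-n\lambda(y)\quad\text{for almost every }u.\tag{10}$$

In particular, $V_\ell$ is real.

For integers $k\ge1$ and $m\ne0$, let

$$R_{k,m}=\sup_{n:\,A_n\le2^k}\min(n,\|m\theta\|^{-1})\ge1,\qquad T_{\ell,k}=\sum_{m\ne0}R_{k,m}\rho_{\ell,m}.$$

Lemma 1 and monotonicity in $n$ give $\sum_{0<|m|\le X}R_{k,m}\le CX(2^k+\log2X)$. Applying this with $X=2^rM_\ell$, $r\ge0$, we get

$$T_{\ell,k}\le C\sum_{r\ge0}4^{-r}2^rM_\ell\big(2^k+\log(2^{r+1}M_\ell)\big)\le CM_\ell(2^k+\ell).\tag{11}$$

Let $k_n$ be the least $k\ge1$ with $A_n\le2^k$. Then $2^{k_n}\le2A_n$ and $|S_m|\le R_{k_n,m}$. Consequently,

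$$|V_0(n,u,y)|\le CT_{0,k_n}\le CA_n.\tag{12}$$

**3. Choice of the coefficients at one level.** Let $\ell\ge1$, and suppose that the coefficients of lower levels have been chosen. For $s\in J_{\ell,j}$, the only coefficient of level $\ell$ that affects $K_m(s)$ is $\omega_{\ell,j}$. For such $s$ and $m\ne0$, put

$$F_{j,m,\omega}(s)=\mathsf E_\ell K_m(s)\big|_{\omega_{\ell,j}=\omega}-\mathsf E_{\ell-1}K_m(s).$$

The second term is the $\nu$-average of the first. Hence $\int F_{j,m,\omega}\,d\nu(\omega)=0$ and, by (8), $\|F_{j,m,\omega}\|_\infty\le C\rho_{\ell,m}$.

We also have

$$\int_{J_{\ell,j}}F_{j,m,\omega}(s)\,ds=0.\tag{13}$$

To see this, note that $K_m$ has the primitive

$$\frac{e(-m(w(s)+s/2))-e(-m(w(s)-s/2))}{-2\pi\mathrm im}.$$

It vanishes at $s=0$ and $s=1$. At any other endpoint of $J_{\ell,j}$, the value of $w$ does not depend on level $\ell$. So $\int_{J_{\ell,j}}K_m$ does not depend on $\omega_{\ell,j}$, which gives (13).

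Let $H$ be the orthogonal sum of copies of $H_\ell$, indexed by pairs $(k,m)$ with $k\ge1$ and $m\ne0$. Define $v_j(\omega)\in H$ and $a=a(n,u,y)\in H$ by

$$v_j(\omega)_{k,m}=\frac1k\Big(\frac{R_{k,m}}{T_{\ell,k}\rho_{\ell,m}}\Big)^{1/2}\beta_{J_{\ell,j}}F_{j,m,\omega},$$

$$a_{k,m}=\mathbf 1[k=k_n]\;k\Big(\frac{T_{\ell,k}\rho_{\ell,m}}{R_{k,m}}\Big)^{1/2}\overline{S_m}\,\alpha_y.$$

The essential point is that $v_j$ does not depend on $n$, $u$ or $y$. Lemma 3 gives

$$\|v_j(\omega)\|_H^2\le Cb_\ell^2\sum_k\frac1{k^2T_{\ell,k}}\sum_{m\ne0}R_{k,m}\rho_{\ell,m}\le Cb_\ell^2,\qquad\|a\|_H\le Ck_nT_{\ell,k_n}b_\ell.$$

Each component of $v_j$ is continuous in $\omega$ and has $\nu$-mean zero. The component bounds are square summable and independent of $\omega$, so $v_j$ has the same two properties. By (9), (13) and (5),

$$V_\ell(n,u,y)-V_{\ell-1}(n,u,y)=\Big\langle\sum_jv_j(\omega_{\ell,j}),\,a(n,u,y)\Big\rangle.$$

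By (11), the product of the two norm bounds is at most

$$\sigma_{\ell,n}=C_1k_n(2^{k_n}+\ell)\,\ell^d\log^2(\ell+1).$$

Regard $H$ as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Divide the $v_j$ by their common norm bound, and draw $(\omega_{\ell,j})_j$ by Lemma 4. For all $n,u,y$ and all $\sigma\ge\sigma_{\ell,n}$, we then have

$$\mathbb E\Big[\exp\Big(\pm\frac{V_\ell-V_{\ell-1}}\sigma\Big)\Bigm|\text{levels}<\ell\Big]\le e^{28}.\tag{14}$$

Doing this for $\ell=1,2,\dots$ defines a random function $w$. There are finitely many possible histories at each level, so no measurability issue arises.

**4. A finite set of tests for each $n$.** For $n\ge3$, let $L$ be the least integer with $2^L\ge8(C_\Phi n)^d$. Then $k_n\le L\le C\log n$. For $\ell\le L$ we have $k_n(2^{k_n}+\ell)\le2L\,2^{k_n}\le4LA_n$, so

$$\sigma_{\ell,n}\le\sigma_n:=4C_1A_nL^{d+1}\log^2(L+1).$$

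Iterating (14) and using Markov's inequality gives, for fixed $u$ and $y$,

$$\mathbb P\big(|V_L-V_0|>C_2L\sigma_n\big)\le2e^{(28-C_2)L}.$$

Apply this to all $u\in2^{-L}\mathbb Z\cap[0,1)$ and all $y\in\Gamma_n=\{-\frac1n,0,\frac1n,\dots,1+\frac1n\}^d$. There are at most $e^{CL}$ such pairs. For a large enough constant $C_2$, the probability that any of them fails is at most $n^{-2}$.

Since $\sum_{n\ge3}n^{-2}<1$, some realization $w$ passes the tests for every $n\ge3$. Fix it. In view of (12),

$$|V_L(n,u,y)|\le CA_nL^{d+2}\log^2(L+1)\qquad(u\in2^{-L}\mathbb Z,\ y\in\Gamma_n).\tag{15}$$

**5. Removal of the averaging.** Let $u\in\mathbb R$ and $y\in I_d$. Choose $y^\pm\in\Gamma_n$ with $1/n\le\pm(y_i^\pm-y_i)\le2/n$ for every coordinate $i$.

Suppose that $|\tilde u-u|<2^{-L}$ and that $\tilde w$ has the same coefficients as $w$ up to level $L$. By (3) and SFC 2), replacing $(w,u)$ by $(\tilde w,\tilde u)$ moves each point by at most $C_\Phi(8\cdot2^{-L})^{1/d}\le1/n$. Therefore

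$$Q_{\tilde w}(n,\tilde u,y^-)\le Q_w(n,u,y)\le Q_{\tilde w}(n,\tilde u,y^+).$$

Average over $\tilde w$ with $\mathsf E_L$ and use (10). For almost every such $\tilde u$, and then by continuity for all of them,

$$V_L(n,\tilde u,y^-)+n\lambda(y^-)\le Q_w(n,u,y)\le V_L(n,\tilde u,y^+)+n\lambda(y^+).$$

Take $\tilde u\in2^{-L}\mathbb Z$. Since $n|\lambda(y^\pm)-\lambda(y)|\le2d$, (15) yields

$$|Q_w(n,u,y)-n\lambda(y)|\le CA_nL^{d+2}\log^2(L+1).$$

Together with $D\le2^dD^*$, this proves (6). ∎

*Proof of Theorem 1(b).* Let $q$ attain the maximum in (1), and put $\kappa=1/(4C_\Psi^d)$. If $\|q\theta\|>\kappa$, then $A_n<1/\kappa$, and it suffices to note that $D_1=1$.

Otherwise let $n'=\min(n,\lfloor\kappa/\|q\theta\|\rfloor)$, so that $n'\ge\kappa qA_n/2$. There are at least $n'/q$ indices $i\le n'$ with $i\equiv1\pmod q$. The corresponding points $i\theta$ lie, modulo 1, in an arc of length $\kappa/q$. Cutting the arc at 0 if necessary, we find at least $n'/(2q)$ points $\{i\theta\}$ in a subinterval of $[0,1]$ of length at most $\kappa/q$. Their images lie in a box of volume at most $C_\Psi^d\kappa/q=1/(4q)$. Hence $n'D_{n'}\ge n'/(4q)\ge\kappa A_n/8$. ∎

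**Remark 1.** One function $w$ can serve any countable set of irrationals $\theta_1,\theta_2,\dots$, for example all quadratic irrationals. In part 3 of the proof, take the orthogonal sum of the spaces for all $\theta_r$, dividing the $r$-th component of $v_j$ by $r$ and multiplying the corresponding vector $a$ by $r$. In part 4, allow failure probability $2^{-r}n^{-2}$. Then (6) holds for each $\theta_r$, with a constant depending also on $r$.

### 4.3 Why the reparametrization is needed

For the unmodified classical curves, the order $(\log n)^d/n$ suggested in [13] can fail even when $\theta$ has bounded partial quotients.

**Proposition 1.** Let $\Phi$ satisfy SFC 2). Suppose that, for some integer $b\ge2$ and every $r\ge1$, it maps the multiples of $b^{-dr}$ into $b^{-r}\mathbb Z^d$. (The planar Hilbert and Peano curves do so, with $b=2$ and $b=3$.) Then there is an irrational $\theta$ with bounded partial quotients such that $D_n(\Phi,\theta)\ge cn^{-1/d}$ for some $c>0$ and infinitely many $n$.

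*Proof.* Shallit [11] proved that $\sum_{k\ge0}g^{-2^k}$ is an irrational number with bounded partial quotients for every integer $g\ge3$. Take this number as $\theta$, with $g=b^d$. For $q=g^{2^k}$ there is an integer $p$ with $0<\theta-p/q\le2q^{-2}$.

Put $\kappa=\frac12(4C_\Phi)^{-d}$ and $n=\lfloor\kappa q\rfloor$, with $k$ large. For $i\le n$, the number $\{i\theta\}$ exceeds a multiple of $1/q$ by at most $2\kappa/q$. So the first coordinate of $\Phi(\{i\theta\})$ is within $q^{-1/d}/4$ of a multiple of $q^{-1/d}$. The box $[\frac13q^{-1/d},\frac23q^{-1/d}]\times I_{d-1}$ is therefore empty. ∎

This does not settle the case of the golden ratio on the unmodified Hilbert curve. The next result shows that no single curve satisfies (6) for all $\theta$, even with a constant depending on $\theta$.

**Proposition 2.** Let $\Psi$ satisfy SFC 1), and let $0<\gamma<(d-1)/(2d)$. For a residual set of irrationals $\theta\in(0,1)$, we have $n\Delta_n(\Psi,\theta)\ge A_n(\theta)n^\gamma$ for infinitely many $n$.

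*Proof.* Choose $\beta$ with $(d+1)/(2d)<\beta<1-\gamma$. Extend $\Psi$ periodically from $[0,1)$, and let $c_m(B)$ be the $m$-th Fourier coefficient of $\mathbf 1_B\circ\Psi$.

We first show that, for infinitely many $m\ge1$, some box $B_m$ has $|c_m(B_m)|\ge m^{-\beta}$. Otherwise Parseval's identity gives, uniformly in $B$,

$$\int_0^1|\mathbf 1_B(\Psi(t+\tau))-\mathbf 1_B(\Psi(t))|\,dt=O(\tau^{2\beta-1}).$$

Integrating over $B=\{x\in I_d:x_i\le a\}$, $0\le a\le1$, and summing over $i$, we get $\int_0^1|\Psi(t+\tau)-\Psi(t)|\,dt=O(\tau^{2\beta-1})$. On the other hand, by SFC 1), for each $t$ and $0<\delta<1$, at least half of the $\tau\in[0,\delta]$ satisfy $|\Psi(t+\tau)-\Psi(t)|\ge\frac12(\delta/2)^{1/d}$. As $2\beta-1>1/d$, this is a contradiction for small $\delta$.

Next we count the $p$ modulo $m$, coprime to $m$, with $A_m(p/m)>\log^4m$. For large $m$, each of them satisfies $qp\equiv r\pmod m$ for some $q\ge1$ and $r\ne0$ with $q|r|<m/\log^4m$. With $g=\gcd(q,m)$, this congruence has at most $g$ solutions, and none unless $g\mid r$. The number of such $p$ is thus at most

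$$C\sum_{g\le m}g\cdot\frac{m\log m}{g^2\log^4m}=O\Big(\frac m{\log^2m}\Big).$$

A fixed interval $I\subset(0,1)$ contains $|I|\varphi(m)+O(\sqrt m)$ reduced fractions $p/m$, where Euler's function satisfies $\varphi(m)\ge cm/\log m$. So for every large $m$ it contains one with $A_m(p/m)\le\log^4m$.

Take a large $m$ for which $B_m$ exists. By continuity, all $\theta$ near this fraction satisfy $A_m(\theta)\le2\log^4m$ and $|\sum_{i\le m}e(mi\theta)|\ge m/2$. The function

$$u\mapsto\sum_{i\le m}\mathbf 1_{B_m}(\Psi(u+i\theta))-m\operatorname{vol}(B_m)$$

has $m$-th Fourier coefficient $c_m(B_m)\sum_{i\le m}e(mi\theta)$. Hence $m\Delta_m\ge\frac12m^{1-\beta}\ge A_mm^\gamma$.

For each $n_0$, the set of $\theta$ satisfying this inequality for some $m\ge n_0$ therefore contains a dense open set. Intersect these sets and remove the rationals. ∎

## 5 Nonparametric estimation of spatial means

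We finish by inserting (6) into the error analysis of [13], which follows [9]. Suppose that only the sensors $p+1,\dots,p+n$ of Algorithm 1 are active, and that they report $Y_i=f(x_i)+\xi_i$. The errors $\xi_i$ have mean zero and variance at most $\sigma^2$. Each is correlated with at most $G$ errors, itself included.

Let $a_\kappa$, $\kappa\in\mathbb Z^d$, be the Fourier coefficients of $f$, and put $N=(2M+1)^d$.

**Algorithm 2**

$$\hat f(x)=\sum_{|\kappa|_\infty\le M}\hat a_\kappa e(\kappa\cdot x),\qquad\hat a_\kappa=\frac1n\sum_{i=p+1}^{p+n}Y_i\,e(-\kappa\cdot x_i).$$

**Proposition 3.** Under the assumptions of Theorem 1(a), let $\theta$ have bounded partial quotients, and let $f$ be continuous with bounded Hardy–Krause variation. Then, for $n\ge3$, with $C'$ independent of $p$, $n$ and $M$,

$$\mathbb E\int_{I_d}|\hat f-f|^2\le C'\frac{N^3(\log n)^{2d+5}}{n^2}+\frac{\sigma^2GN}n+\sum_{|\kappa|_\infty>M}|a_\kappa|^2.$$

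If, in addition, $G$ is bounded and $\sum_\kappa|\kappa|^{2s}|a_\kappa|^2<\infty$ for some $s>d/2$, then $M=\lceil n^{1/(2s+d)}\rceil$ gives the error $O(n^{-2s/(2s+d)})$, uniformly in $p$.

*Proof.* The supremum norm plus the Hardy–Krause variation is submultiplicative up to a constant depending on $d$ [3]. So $f(x)e(-\kappa\cdot x)$ has variation $O(N)$ for $|\kappa|_\infty\le M$. The Koksma–Hlawka inequality [7] bounds the quadrature error by the variation times $D^*$, and hence $|\mathbb E\hat a_\kappa-a_\kappa|=O(N\Delta_n)$. Also $\operatorname{Var}\hat a_\kappa\le\sigma^2G/n$. Parseval's identity and Corollary 1 give the first assertion.

For the stated $M$, the last two terms are $O(n^{-2s/(2s+d)})$. The first is $o(N/n)$, because $d/(2s+d)<1/2$. ∎

## References

1. Bansal N., Dadush D., Garg S., Lovett S.: The Gram–Schmidt walk: a cure for the Banaszczyk blues. Theory of Computing 15 (2019); arXiv:1708.01079
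2. Bansal N., Jiang H.: Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475 (2024)
3. Blümlinger M., Tichy R.F.: Topological algebras of functions of bounded variation I. Manuscripta Math. 65, 245–255 (1989)
4. He Z., Owen A.B.: Extensible grids: uniform sampling on a space-filling curve. J. R. Stat. Soc. B 78, 917–931 (2016); arXiv:1406.4549
5. Kozma G., Olevskiĭ A.: Luzin's problem on Fourier convergence and homeomorphisms. arXiv:2112.00078 (2021)
6. Kritzer P., Larcher G., Pillichshammer F.: Discrepancy estimates for index-transformed uniformly distributed sequences. arXiv:1407.8287 (2014)
7. Kuipers L., Niederreiter H.: Uniform Distribution of Sequences. Wiley, New York (1974)
8. Matoušek J., Nikolov A., Talwar K.: Factorization norms and hereditary discrepancy. Int. Math. Res. Not. 2020, 751–780 (2020)
9. Rafajłowicz E., Schwabe R.: Halton and Hammersley sequences in multivariate nonparametric regression. Statist. Probab. Lett. 76, 803–812 (2006)
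10. Schretter C., He Z., Gerber M., Chopin N., Niederreiter H.: Van der Corput and golden ratio sequences along the Hilbert space-filling curve. In: Monte Carlo and Quasi-Monte Carlo Methods. Springer (2016)
11. Shallit J.: Simple continued fractions for some irrational numbers. J. Number Theory 11, 209–217 (1979)
12. Skubalska-Rafajłowicz E., Rafajłowicz E.: Sampling multidimensional signals by a new class of quasi-random sequences. Multidim. Syst. Sign. Process. 23, 237–253 (2012)
13. Skubalska-Rafajłowicz E., Rafajłowicz E.: Deployment of sensors according to quasi-random and well distributed sequences for nonparametric estimation of spatial means of random fields. In: System Modeling and Optimization, IFIP AICT 443, 306–316. Springer (2014)
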